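# BESOV REGULARITY OF CASCADE PRIORS IN THE WAVELET DOMAIN, WITH BESSEL K FORM INNOVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boubchir and Fadili related the decay of independent Bessel K form (BKF) wavelet coefficients to almost sure membership in a Besov space $B^s_{r,q}$. We extend their theorem to coefficients coupled across scales by a multiplicative cascade. The cascade is supercritical and its multipliers have all positive moments. The innovations need only a moment condition, which every BKF law satisfies. The cascade has a freezing index $r_c\in(0,\infty]$. Whenever $\min(r,r_c)<\infty$, we give a necessary and sufficient condition for membership. The scale parameters are arbitrary, except at the single point $(r,q)=(r_c,\infty)$, where their normalized sequence must be eventually monotone. For geometric scales at the critical smoothness, membership holds exactly when $q=\infty$ if $r<r_c$, when $q>2r_c$ if $r=r_c$, and when $q>2r_c/3$ if $r>r_c$.

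## 1. INTRODUCTION

A Bayesian wavelet estimator starts from a prior on the coefficients of the unknown image, and one wants to know how smooth the draws from that prior are. Abramovich, Sapatinas and Silverman [1] answered this question for sparse Gaussian priors. Boubchir and Fadili [2, Theorem 1] considered BKF coefficients with scale $\sigma_02^{-j\beta}$ in dimension one. They stated that the draws lie in $B^s_{r,q}$, for $1\le r<\infty$ and $1\le q\le\infty$, if and only if $\beta>s+\frac12$. Much more general laws were later treated by Bochkina [3] and by Horst, Jahn and Voigtlaender [4]. However, all these priors have independent coefficients, whereas the large coefficients of an image persist across scales.

Cascades on the wavelet tree model this persistence. They appear in Arneodo, Bacry and Muzy [5] and, as dependent Gaussian scale mixtures, in Wainwright, Simoncelli and Willsky [6]. Their scaling exponents are a classical subject of multifractal analysis [5, 7]. But an exponent does not decide membership at the critical smoothness, where $q$ matters. Kekkonen, Lassas, Saksman and Siltanen [8] settled the critical case for Bernoulli multipliers and $r=q$. Such cascades never freeze.

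The closest results on frozen cascades concern branching random walks. Hu and Shi [9] and Aïdékon and Shi [10] found the typical size of the partition functions, and Madaule [11] studied their tails and limit laws. Hu [12] gave integral tests for their upper envelopes along monotone sequences, which corresponds to $q=\infty$.

Our first contribution is a membership criterion for cascade priors below, at and above the freezing index. It contains the theorem of [2], corrected at $q=\infty$, as the case of constant multipliers. Our second contribution is the probabilistic result behind it: an exact test for the $\ell^q$-summability of weighted partition functions over the generations. To our knowledge, this test and the resulting thresholds $2r_c$ and $2r_c/3$ for finite $q$ are new.

## 2. WAVELET-DOMAIN REPRESENTATION

We use a periodic orthonormal wavelet basis on $[0,1]^d$. The dyadic cubes form a tree in which each vertex has $2^d$ children. We write $|u|$ for the generation of a vertex $u$, and $u_0,\dots,u_{|u|}=u$ for its ancestors. An image $g$ has one approximation coefficient $x_*$, which we keep fixed. At each vertex it has a vector $x_u\in\mathbb R^{2^d-1}$ of detail coefficients, with one entry per orientation.

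## 3. THE BESSEL K FORM CASCADES

The BKF law with shape $p>0$ and variance $\sigma^2$ is the law of $\sigma\sqrt{Z/p}\,G$, where $Z\sim\mathrm{Gamma}(p,1)$ and $G\sim N(0,1)$ are independent. All its moments are finite.

Let $W=(W_1,\dots,W_{2^d})$ be a vector of nonnegative multipliers. Its entries may depend on each other in any way. Each vertex labels the edges to its children with an independent copy of $W$. Let $A_u$ be the product of the labels from the root to $u$. The *cascade prior* is
$$x_u=\sigma_{|u|}\,A_u\,\xi_u. \tag{1}$$
Here the $\sigma_j>0$ are deterministic. The innovations $\xi_u$ are independent copies of a vector $\xi$ with $P(\xi\ne0)>0$, and they are independent of the multipliers. If the entries of $\xi$ are BKF, the nonzero coefficients are BKF conditionally on the cascade. The prior of [2] is the case $d=1$, $W_i\equiv1$.

We assume throughout that
$$E\sum_iW_i^t<\infty\ \text{ for all }t>0,\qquad E\,\#\{i:W_i>0\}>1. \tag{2}$$
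The survival event $\mathcal S$ is the event that every generation contains a vertex with $A_u>0$. It has positive probability, and probability one if all $W_i>0$. Put
$$\Lambda(t)=\log E\sum_iW_i^t,\qquad r_c=\sup\{t>0:t\Lambda'(t)<\Lambda(t)\}.$$
The function $t\Lambda'(t)-\Lambda(t)$ is nondecreasing and is negative near $0$, so $r_c\in(0,\infty]$. If $r_c<\infty$, this function vanishes at $r_c$. In that case $\Lambda''(r_c)>0$, since otherwise the nonzero multipliers would be constant and $\Lambda$ would be affine.

## 4. CASCADE PRIORS AND BESOV SPACES

**Definition 1.** Let $s\in\mathbb R$, $0<r,q\le\infty$ and $s'=s+\frac d2-\frac dr$. We write $g\in B^s_{r,q}$ if
$$|x_*|+\Big\|\Big(2^{js'}\big\|(|x_u|)_{|u|=j}\big\|_{\ell^r}\Big)_{j\ge0}\Big\|_{\ell^q}<\infty .$$

This is the usual Besov space when the wavelets have enough smoothness and vanishing moments [13].

Suppose that $\rho=\min(r,r_c)$ is finite, and set
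$$\tau_j=\sigma_j\,2^{js'}e^{j\Lambda(\rho)/\rho},\qquad a_j=\tau_j^{\rho},\qquad b_j=a_j\,j^{-3/2},\qquad \kappa=q/\rho .$$
Define the increasing function
$$\varphi_\kappa(b)=\begin{cases}b^\kappa,&\kappa<1,\\ b\log(e+1/b),&\kappa=1,\\ b,&1<\kappa\le\infty.\end{cases}$$

**Theorem 1.** *Let $g$ follow (1) under (2), with $\min(r,r_c)<\infty$. Assume that $E|\xi|^r<\infty$ if $r<r_c$, and that $E|\xi|^t<\infty$ for some $t>r_c$ if $r\ge r_c$. Consider the following condition, according to the case:*

- *(a) if $r<r_c$: $(\tau_j)\in\ell^q$;*
- *(b) if $r=r_c$ and $q<\infty$: $(\tau_j\,j^{-1/(2r_c)})_{j\ge1}\in\ell^q$;*
- *(c) if $r_c<r\le\infty$: $\sum_{j\ge1}\varphi_\kappa(b_j)<\infty$;*
- *(d) if $r=r_c$, $q=\infty$ and $(\tau_j)$ is eventually monotone: $\sum_{j\ge1}b_j<\infty$.*

*If the condition holds, then $g\in B^s_{r,q}$ almost surely. If it fails, then $g\notin B^s_{r,q}$ almost surely on $\mathcal S$.*

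Outside $\mathcal S$, only finitely many coefficients are nonzero. The main cases are (b) and (c). Case (a) follows from classical martingale convergence, and case (d) is essentially the test of Hu [12, Theorem 1.2] with innovations added.

**Corollary 1.** *Under the same assumptions on $W$, $\xi$ and $r$, let $\sigma_j=\sigma_02^{-j\beta}(j+1)^{-\gamma}$ and*
$$\beta_*=s+\frac d2-\frac dr+\frac{\Lambda(\rho)}{\rho\log2}.$$
*Almost surely on $\mathcal S$, $g\in B^s_{r,q}$ if and only if either $\beta>\beta_*$, or $\beta=\beta_*$ and the following holds, with $1/\infty=0$.*

| Range | Condition | Condition when $\gamma=0$ |
|---|---|---|
| $r<r_c$ | $\gamma>1/q$ (or $\gamma\ge0$ if $q=\infty$) | $q=\infty$ |
| $r=r_c$ | $\gamma>1/q-1/(2r_c)$ | $q>2r_c$ |
| $r>r_c$ | $\gamma>1/\min(q,r_c)-3/(2r_c)$ | $q>2r_c/3$ |

This follows by substituting $\tau_j=\sigma_02^{j(\beta_*-\beta)}(j+1)^{-\gamma}$, which is eventually monotone.

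## 5. PROOF OF THE MEMBERSHIP CRITERION

We use the many-to-one formula and barrier methods of [9–12]. The constants $c,C>0$ never depend on the sequence $(a_n)$ or on generations and positions. They may depend on the barrier depth $K$ introduced below.

### 5.1. Reduction to a branching random walk

From now on, sums run over vertices with $A_u>0$. Put
$$V(u)=-\rho\log A_u+|u|\Lambda(\rho),\qquad \eta_u=|\xi_u|^\rho,$$
$$M_n=\sum_{|u|=n}e^{-V(u)},\qquad L_n=\big\|(\eta_ue^{-V(u)})_{|u|=n}\big\|_{\ell^{r/\rho}} .$$
The $n$-th term in Definition 1 is $(a_nL_n)^{1/\rho}$. Hence
$$g\in B^s_{r,q}\iff(a_nL_n)\in\ell^\kappa .$$

Since $EM_1=1$, there is a random walk $S$ with $S_0=0$ such that, for $f\ge0$,
$$E\sum_{|u|=n}f(V(u_1),\dots,V(u_n))=E\big[e^{S_n}f(S_1,\dots,S_n)\big]. \tag{3}$$
This is the many-to-one formula [10, (2.1)]. The steps of $S$ have mean $\Lambda(\rho)-\rho\Lambda'(\rho)$ and variance $\rho^2\Lambda''(\rho)$.

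The process $M_n$ is a nonnegative martingale, so it is almost surely bounded. Therefore the events $\Omega_K=\{\inf_uV(u)\ge-K\}$, $K\in\mathbb N$, increase to an almost sure event. Call $u$ *alive* if $V(u_i)\ge-K$ for all $i\le|u|$.

### 5.2. Below the freezing index: case (a)

Here $S$ has positive drift, so $\sup_z\sum_nP(S_n\in[z,z+1])<\infty$. The theorem of Kahane–Peyrière and Biggins applies (see [14]): since $r\Lambda'(r)<\Lambda(r)$ and $EM_1^2<\infty$, the limit $M_\infty$ is positive almost surely on $\mathcal S$.

Let $Y_u=\eta_ue^{-V(u)}$. By (3), with $\eta$ independent of $S$,
$$E\sum_u\min(1,Y_u^2)=E\Big[\eta\sum_ne^{-|S_n-\log\eta|}\Big]\le C\,E\eta<\infty .$$
So $L_n$ eventually equals $L'_n=\sum_{|u|=n}Y_u1_{\{Y_u\le1\}}$. Moreover, the conditional variances of the $L'_n$ given $V$ are almost surely summable, so $L'_n-E[L'_n\mid V]\to0$ almost surely.

The same computation with $\eta\equiv1$ shows that $\min_{|u|=n}V(u)\to\infty$. Hence $E[L'_n\mid V]=(E\eta-o(1))M_n$. Thus $L_n\to M_\infty E\eta$ almost surely, which proves (a). ∎

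### 5.3. Three auxiliary lemmas

From now on $r\ge r_c$, so $S$ is centred with finite positive variance. Write $\underline S_n=\min_{i\le n}S_i$. We use the following known estimates, for $x\ge0$:
$$P(\underline S_n\ge-x)\le\frac{C(1+x)}{\sqrt{n+1}},\qquad P(\underline S_n\ge0)\ge\frac c{\sqrt{n+1}},\qquad \sup_zP(S_n\in[z,z+1])\le\frac C{\sqrt{n+1}}. \tag{4}$$
They also hold for $-S$. The first two are in [12, Fact 2.1], and the third is the concentration inequality for sums [15].

By [10, Lemma 2.5], there are $H$ and $n_0$ such that, for $n\ge n_0$ and $0\le y\le\sqrt n$,
$$P\big(S_i\ge0\text{ for }i\le n/2,\ \ S_i\ge y\text{ for }n/2<i\le n,\ \ S_n\le y+H\big)\ge c\,n^{-3/2}. \tag{5}$$

The first lemma is a standard ballot estimate.

**Lemma 1.** *Let $l=l_1+l_2+l_3$ with integers $l_i\ge0$. For $x,z\ge0$ and $h\in\mathbb R$,*
$$P\big(\underline S_{l_1}\ge-x,\ \ S_i\ge S_l-z\text{ for }l-l_3\le i\le l,\ \ S_l\in[h,h+1]\big)\le\frac{C(1+x)(1+z)}{\sqrt{(l_1+1)(l_2+1)(l_3+1)}}.$$

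*Proof.* The first event depends on the first $l_1$ steps, and the second on the last $l_3$ steps. Bound both by (4), reversing time for the second. Given these steps, apply the concentration bound to the middle $l_2$ steps. ∎

Taking $l_1=l_3=\lfloor l/3\rfloor$ gives, for $x,i\ge0$,
$$P(\underline S_l\ge-x,\ x+S_l\in[i,i+1])\le C(1+x)(1+i)(l+1)^{-3/2}. \tag{6}$$

The second lemma organizes second moments. Call $f\ge0$ *tame* if $f(x+z)\le(1+|z|)e^{-z}f(x)$ for all $x,z$. Positive multiples of $e^{-x}(1+(x-y)_+)$ are tame.

Consider a sum $X=\sum_{|u|=n}\chi(u)$. Here $\chi(u)$ is a nonnegative function of $V(u)$, multiplied by the indicator of constraints on $V(u_0),\dots,V(u_n)$, one for each time. Let $F_k(x)$ be the mean contribution to $X$ from the descendants of a generation-$k$ vertex at position $x$, ignoring the constraints before time $k$. Let $X'$ and $F'_k$ be of the same kind, for a generation $m\ge n$.

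**Lemma 2.** *Let $k\le n$. Suppose that $f,f'$ are tame and that $F_i\le f$, $F'_i\le f'$ for $i\in\{k,k+1\}$ with $i\le n$. The pairs whose last common ancestor is in generation $k$ contribute to $E[XX']$ at most*
$$C\,E\big[e^{S_k}f(S_k)f'(S_k);\ S\text{ obeys both sets of constraints up to time }k\big].$$

*Proof.* For $k=n$, condition on the first $n$ generations and use (3).

For $k<n$, condition on the first $k+1$ generations. The subtrees of distinct children of a vertex $w$ are independent. So an ancestor $w$ that obeys the constraints contributes at most $f(V(w))f'(V(w))\Gamma_w^2$, where
$$\Gamma_w=\sum_{v\text{ child of }w}(1+|V(v)-V(w)|)\,e^{-(V(v)-V(w))}.$$
The variable $\Gamma_w$ is independent of the first $k$ generations, and $E\Gamma_w^2<\infty$ by (2). Now use (3). ∎

The third lemma is the amplification argument used in [12, Section 3.2].

**Lemma 3.** *Suppose that $P((a_{n+j}L_n)_n\notin\ell^\kappa)\ge c_0>0$ for every $j\ge0$. Then $(a_nL_n)\notin\ell^\kappa$ almost surely on $\mathcal S$.*

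*Proof.* Let $\nu_j$ count the vertices of generation $j$ with $A_u>0$. For each of them, $L_{n+j}\ge e^{-V(u)}L_n^{(u)}$, where the $L^{(u)}$ are independent copies of $L$ built from the subtrees. Hence
$$P\big(\mathcal S,\ (a_nL_n)\in\ell^\kappa\big)\le E\big[(1-c_0)^{\nu_j};\ \nu_j>0\big].$$
The right side tends to $0$, because a supercritical Galton–Watson process either dies out or tends to infinity. ∎

### 5.4. Above the freezing index: sufficiency in case (c)

Put $X_n=L_n$ if $r>r_c$, and $X_n=|L_n-M_nE\eta|$ if $r=r_c$.

**Proposition 1.** *If $\sum\varphi_\kappa(b_n)<\infty$, then $(a_nX_n)\in\ell^\kappa$ almost surely.*

*Proof.* Choose $\theta\in(1,3/2)$ with $E\eta^\theta<\infty$, and with $\theta\le r/r_c$ if $r>r_c$. Then
$$E[X_n^\theta\mid V]\le C\sum_{|u|=n}e^{-\theta V(u)}.$$
For $r>r_c$ this follows from the monotonicity of $\ell^p$ norms. For $r=r_c$ it is the von Bahr–Esseen inequality [16].

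Let $Z_n$ be the sum of $e^{-\theta V(u)}$ over the alive vertices of generation $n\ge1$. We claim that
$$E\min(1,\lambda^\theta Z_n)\le C\lambda n^{-3/2}\qquad(\lambda>0). \tag{7}$$

Let $h=\lceil n/2\rceil$. Call a vertex $v$ of generation $m\in[h,n]$ a *record* if it is alive and $V(v_i)\ge V(v)$ for $h\le i\le m$. Split each path at a minimum of $V$ over the times $[h,n]$. This gives
$$Z_n\le\sum_{m=h}^n\ \sum_{\text{records }v,\ |v|=m}e^{-\theta V(v)}Z^+_{n-m}(v).$$
Here $Z_l^+(v)$ is the sum of $e^{-\theta(V(u)-V(v))}$ over the descendants $u$, $l$ generations later, whose path from $v$ stays at or above $V(v)$. It is independent of the first $m$ generations. By (3) and (6),
$$EZ_l^+(v)=E\big[e^{-(\theta-1)S_l};\ \underline S_l\ge0\big]\le C(l+1)^{-3/2}.$$

Apply Lemma 1 with $l_1=\lfloor h/2\rfloor$, $l_3=m-h$ and $z=0$. The probability that $S$ is a record at time $m$, with $S_m\in[i,i+1]$, is at most $Cn^{-1}(m-h+1)^{-1/2}$.

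The function $\min(1,\cdot)$ is subadditive and concave. With $\zeta_m=\lambda(n-m+1)^{-3/(2\theta)}$, we therefore obtain
$$\begin{aligned}E\min(1,\lambda^\theta Z_n)&\le\frac Cn\sum_{m=h}^n(m-h+1)^{-1/2}\sum_{i\in\mathbb Z}e^i\min\big(1,(\zeta_me^{-i})^\theta\big)\\&\le\frac{C\lambda}n\sum_{m=h}^n(m-h+1)^{-1/2}(n-m+1)^{-3/(2\theta)}.\end{aligned}$$
Since $3/(2\theta)>1$, each half of the last sum is $O(n^{-1/2})$. This proves (7).

Markov's inequality conditional on $V$, together with (7), gives $P(a_nX_n>t,\ \Omega_K)\le Cb_n/t$. For $\kappa<\infty$, it follows that
$$E\big[\min(1,(a_nX_n)^\kappa);\ \Omega_K\big]\le\int_0^1\kappa t^{\kappa-1}\min(1,Cb_n/t)\,dt\le C\varphi_\kappa(b_n).$$
Sum over $n$ and let $K\to\infty$. For $\kappa=\infty$, use the case $\kappa=2$. ∎

### 5.5. Necessity in cases (c) and (d)

**Proposition 2.** *Let $r\ge r_c$. If $\sum\varphi_\kappa(b_n)=\infty$, then $(a_nL_n)\notin\ell^\kappa$ almost surely on $\mathcal S$.*

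*Proof.* Fix $\delta>0$ with $P(\eta\ge\delta)>0$. Enlarge $n_0$ so that $n_0\ge20$ and $\frac32\log n\le\sqrt n$ for $n\ge n_0$. We consider pairs of integers $(n,y)$ with $n\ge n_0$ and $0\le y\le\frac32\log n$. Put $\pi_{n,y}=e^yn^{-3/2}\le1$.

Let $N_{n,y}$ count the vertices $u$ of generation $n$ with $\eta_u\ge\delta$ whose path satisfies the constraints in (5). Let $I_{n,y}=1_{\{N_{n,y}>0\}}$. Then
$$EN_{n,y}\ge c\,\pi_{n,y},\qquad I_{n,y}=1\ \Longrightarrow\ L_n\ge\delta e^{-H-y}. \tag{8}$$

*Step 1: a two-point bound.* Take $(n,y)$ and $(m,y')$ with $n\le m$. Write $\pi=\pi_{n,y}$, $\pi'=\pi_{m,y'}$ and $\Delta=|y-y'|$. We show that
$$E[N_{n,y}N_{m,y'}]\le C\pi\pi'+C(\pi+\pi')\,e^{-\Delta/2}(m-n+1)^{-3/2}. \tag{9}$$

Drop the conditions on $\eta$. By (3), $F_k(x)$ is at most $e^{y+H-x}$ times the probability that the walk started from $x$ at time $k$ obeys the constraints. This gives
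$$F_k(x)\le Ce^{y-x}(1+(x-y)_+)(n-k+1)^{-3/2}\qquad(n/2<k\le n), \tag{10}$$
$$F_k(x)\le C\pi e^{-x}(1+x_+)\qquad(k\le4n/5). \tag{11}$$
Indeed, (10) follows from (6). For $k\le n/2$, (11) follows from Lemma 1 with $l_1=l_3=\lfloor(n-k)/3\rfloor$ and $z=H$. For $n/2<k\le4n/5$, it follows from (10).

The same bounds hold for $F'_k$, with $(m,y')$ in place of $(n,y)$. We apply Lemma 2 in three ranges of $k$.

- **$k\le n/2$.** Use (11) for both factors. By (6), the contribution is at most
$$C\pi\pi'E\big[e^{-S_k}(1+S_k)^2;\ \underline S_k\ge0\big]\le C\pi\pi'(k+1)^{-3/2}.$$

- **$n/2<k\le\min(n,3m/4)$.** Use (10) for $F$ and (11) for $F'$. The constraints imply $\underline S_k\ge0$ and $S_k\ge y$. By (6), the contribution is at most
$$C\pi'(n-k+1)^{-3/2}n^{-3/2}\sum_{i\ge0}e^{-i}(1+i)(1+y+i)^2\le C\pi\pi'(n-k+1)^{-3/2}.$$
The last step uses $(1+y)^2\le Ce^y$.

- **$3m/4<k\le n$.** Use (10) for both factors, and let $Y=\max(y,y')$. The constraints imply $\underline S_k\ge0$ and $S_i\ge Y$ for $m/2<i\le k$. Apply Lemma 1 with $l_1=l_3=\lfloor k/3\rfloor$, noting that $2k/3>m/2$. The constraints together with $S_k\in[Y+i,Y+i+1]$ have probability at most $C(1+i)m^{-3/2}$. So the contribution is at most
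$$Cm^{-3/2}e^{Y-\Delta}(1+\Delta)(n-k+1)^{-3/2}(m-n+1)^{-3/2}.$$

Sum over $k$ and use $m^{-3/2}e^Y\le\pi+\pi'$. This proves (9).

*Step 2: weighted sums.* By (8) and (9),
$$EI_{n,y}\ge(EN_{n,y})^2/EN_{n,y}^2\ge c\,\pi_{n,y}.$$
Take finitely many weights $w_{n,y}\in[0,1]$, and put $T=\sum w_{n,y}I_{n,y}$ and $\mu=\sum w_{n,y}\pi_{n,y}$. The kernel $e^{-|y-y'|/2}(|m-n|+1)^{-3/2}$ is symmetric and has bounded row sums. Hence $ET\ge c\mu$ and $ET^2\le C(\mu^2+\mu)$.

For $\mu\ge1$, the Paley–Zygmund inequality gives $P(T\ge c\mu/2)\ge c_0$, with $c_0>0$ independent of the weights. Passing to infinite families,
$$\sum w_{n,y}\pi_{n,y}=\infty\ \Longrightarrow\ P\Big(\sum w_{n,y}I_{n,y}=\infty\Big)\ge c_0. \tag{12}$$

*Step 3: choice of weights for $\kappa<\infty$.* Take $w_{n,y}=\min(1,a_ne^{-y})^\kappa$. By (8) and a geometric sum,
$$\sum_yw_{n,y}I_{n,y}\le C(a_nL_n)^\kappa.$$
We check that $\mu_n=\sum_yw_{n,y}\pi_{n,y}$ is not summable. Let $y^*=\lfloor\frac32\log n\rfloor$. The term $y=y^*$ gives $\mu_n\ge e^{-1}\min(1,b_n)^\kappa$. This settles the case $\kappa<1$, and also the case where $b_n>1$ infinitely often.

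Otherwise $\kappa\ge1$ and eventually $a_n\le n^{3/2}$. The indices with $a_n<1$ contribute a finite amount to $\sum\varphi_\kappa(b_n)$, so we may suppose that $1\le a_n\le n^{3/2}$.

- For $\kappa>1$, the term $y=\lfloor\log a_n\rfloor$ gives $\mu_n\ge b_n/e$.
- For $\kappa=1$, every term with $\lfloor\log a_n\rfloor\le y\le y^*$ is at least $b_n/e$, and there are at least $\max(1,\log(1/b_n))$ such terms.

In both cases $\mu_n\ge c\varphi_\kappa(b_n)$. So (12) gives $P((a_nL_n)\notin\ell^\kappa)\ge c_0$.

*Step 4: choice of weights for $\kappa=\infty$.* Choose positive $\varepsilon_n\to0$ with $\sum\varepsilon_nb_n=\infty$, and take $w_{n,y}=1_{\{e^y\le\varepsilon_na_n\}}$. If $\varepsilon_na_n\ge1$, then $\mu_n\ge e^{-1}\min(1,\varepsilon_nb_n)$. The other indices contribute at most $\sum n^{-3/2}$ to $\sum\varepsilon_nb_n$. So (12) applies. With probability at least $c_0$, we have $a_nL_n\ge\delta e^{-H}/\varepsilon_n$ infinitely often.

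Finally, the hypothesis of the proposition is preserved when $(a_n)$ is replaced by $(a_{n+j})$. Lemma 3 completes the proof. ∎

Propositions 1 and 2 prove (c) and the necessity in (d).

### 5.6. At the freezing index: cases (b) and (d)

Let $r=r_c$, and let $M_n^K$ be the sum of $e^{-V(u)}$ over the alive vertices of generation $n$. It is a nonnegative supermartingale, and $EM_n^K=P(\underline S_n\ge-K)$.

*Sufficiency in (d).* By Proposition 1, it suffices to show that $a_nM_n$ is almost surely bounded. This is clear if $(a_n)$ is eventually nonincreasing. Otherwise we argue as in [12]. For large $i$, the maximal inequality and (4) give
$$P\Big(\max_{2^i\le n<2^{i+1}}a_nM_n^K>1\Big)\le Ca_{2^{i+1}}2^{-i/2}\le C\sum_{2^{i+1}\le n<2^{i+2}}b_n .$$
The Borel–Cantelli lemma finishes the proof, since $M_n^K=M_n$ on $\Omega_K$. Taking $a_n=n^{1/2-\varepsilon}$, we also obtain
$$\sup_nn^{1/2-\varepsilon}M_n<\infty\quad\text{almost surely, for each }\varepsilon>0. \tag{13}$$

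*A second moment bound.* For $X=X'=M_n^K$, formulas (3) and (4) give
$$F_k(x)\le Ce^{-x}(1+(x+K)_+)(n-k+1)^{-1/2}. \tag{14}$$
By Lemma 2 and (6), the pairs with last common ancestor in generation $k$ contribute to $E(M_n^K)^2$ at most
$$C(k+1)^{-3/2}(n-k+1)^{-1}. \tag{15}$$

Put $\alpha_n=a_nn^{-1/2}$. The condition in (b) says that $(\alpha_n)\in\ell^\kappa$.

*Necessity in (b).* Summing (15) gives $E(M_n^0)^2\le C/n$. The part of $M_n^0$ coming from vertices with $\eta_u\ge\delta$ has mean at least $cn^{-1/2}$, by (4). The Paley–Zygmund inequality therefore gives $\delta',c_1>0$ such that
$$P(\sqrt n\,L_n\ge\delta')\ge c_1\qquad(n\ge1). \tag{16}$$
Let $\mu=\sum_{n\le N}\alpha_n^\kappa$ and $T=\sum_{n\le N}\alpha_n^\kappa1_{\{\sqrt nL_n\ge\delta'\}}$. Then $T\le\mu$ and $ET\ge c_1\mu$, so $P(T\ge c_1\mu/2)\ge c_1/2$.

If $\sum\alpha_n^\kappa=\infty$, it follows that $P((a_nL_n)\notin\ell^\kappa)\ge c_1/2$. The same holds for every shift of $(a_n)$, so Lemma 3 applies.

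*Sufficiency in (b).* Let $(\alpha_n)\in\ell^\kappa$. Since $b_n=\alpha_n/n$, we have $\sum\varphi_\kappa(b_n)<\infty$. This is immediate for $\kappa<1$. It follows from Hölder's inequality for $\kappa>1$, and also for $\kappa=1$, using $\varphi_1(b)\le Cb^{3/4}$ on $(0,1]$. By Proposition 1, it remains to show that $(a_nM_n)\in\ell^\kappa$.

Let $h=\lfloor n/2\rfloor$, and let $\mathcal G_h$ be generated by the multipliers of the first $h$ generations. Given $\mathcal G_h$, the subtrees rooted in generation $h$ are independent. Summing (15) over $h\le k\le n$ gives
$$E\,\mathrm{Var}(M_n^K\mid\mathcal G_h)\le Cn^{-3/2}\log(n+1).$$
So the event $B_n=\{M_n^K-E[M_n^K\mid\mathcal G_h]>n^{-1/2}\}$ satisfies
$$P(B_n)\le Cn^{-1/2}\log(n+1).$$

The derivative martingale $D_n=\sum_{|u|=n}V(u)e^{-V(u)}$ converges almost surely to a finite limit. This is the theorem of Biggins and Kyprianou [17], as stated in [10, Theorem B]; its integrability conditions follow from (2). On $\Omega_K$, the bound (14) gives
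$$\sqrt n\,E[M_n^K\mid\mathcal G_h]\le C\big((1+K)M_h+D_h\big),$$
and the right side is almost surely bounded in $n$.

On $B_n$, use (13) with $\varepsilon=\min(\frac14,\frac1{4\kappa})$. We obtain an almost surely finite random variable $\Xi$ such that, on $\Omega_K$,
$$(a_nM_n)^\kappa\le\Xi\,\alpha_n^\kappa\big(1+n^{1/4}1_{B_n}\big)\qquad(n\ge1).$$
Since $n^{1/4}P(B_n)$ is bounded, the series $\sum\alpha_n^\kappa(1+n^{1/4}1_{B_n})$ has finite expectation. Letting $K\to\infty$ completes the proof of Theorem 1. ∎

## 6. EXAMPLES AND COMPARISONS

**The independent BKF prior.** If $W_i\equiv1$, then $\Lambda\equiv d\log2$, $r_c=\infty$ and $\beta_*=s+d/2$. For $d=1$, $\gamma=0$ and $r,q<\infty$, Corollary 1 gives the condition $\beta>s+\frac12$ of [2]. For $q=\infty$, the correct condition is $\beta\ge s+\frac12$. This differs from the statement in [2] and agrees with [3, Theorem 1].

**Random tree priors.** Supercritical Bernoulli multipliers, as in [8], give a constant $\Lambda$ and $r_c=\infty$. Case (a) then decides membership for all $r<\infty$, all $q$ and all scale sequences.

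**Log-normal BKF cascades.** Let $W_i=\exp(\lambda G_i-\lambda^2)$, with $\lambda>0$ and standard normal $G_i$. Then $EW_i^2=1$, so the coefficients have the same variances as without the cascade. We find
$$r_c=\frac{\sqrt{2d\log2}}\lambda,\qquad\beta_*=s+\frac d2-\frac dr+\frac d\rho+\frac{\lambda^2(\rho-2)}{2\log2}.$$
All three rows of Corollary 1 occur, for every BKF shape parameter.

**The effect of dependence.** Take $\beta=\beta_*$, $\gamma=0$ and $r\ge r_c$. Replace the $x_u$ by independent vectors with the same marginal laws. For any $R>0$, formula (3) and the recurrence of $S$ give
$$\sum_uP(\eta_ue^{-V(u)}>R)=\infty.$$
By the second Borel–Cantelli lemma, this independent prior is almost surely outside $B^s_{r,\infty}$, and hence outside every $B^s_{r,q}$. The cascade itself belongs to $B^s_{r,q}$ for all large $q$. So the marginal laws do not determine the criterion.

**The restriction in (d).** Monotonicity cannot simply be dropped. Take $a_n=n^{3/4}$ at powers of two and $a_n=1$ elsewhere. Then $\sum b_n<\infty$, but (16) shows that $a_nL_n$ is unbounded with positive probability.

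## 7. CONCLUSION

Under the moment assumptions of Theorem 1, the Besov criterion for the BKF prior extends to multiplicative dependence along the wavelet tree. Below the freezing index it keeps the form it has for independent coefficients. At and above that index, the critical smoothness is attained with finite $q$, and the thresholds for geometric scales are $2r_c$ and $2r_c/3$. Two cases are not covered: $r=r_c=\infty$, and $(r,q)=(r_c,\infty)$ when the normalized scales are not eventually monotone.
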